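# An additive sampling bound for preconditioned generalized orthogonal matching pursuit

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generalized orthogonal matching pursuit (gOMP) and its preconditioned version select $S$ indices per iteration. The standard guarantees for recovering all $K$-sparse signals in $\mathbb R^n$ need at least of the order of $KS\log(n/(KS))$ samples. We show that the costs of sparsity and of parallel selection add rather than multiply. Take $m\le n/2$ noiseless samples, either Gaussian with pseudo-inverse preconditioning or negative exponential with mean subtraction. If

$$KS\le(1-\varepsilon)m\quad\text{and}\quad m\ge C_\varepsilon\,(K\log n+S\log^2 n),$$

then with high probability every $K$-sparse signal is recovered. If $S\le m\le (K-1)S$, some $K$-sparse signal is almost surely missed. Hence $m\sim KS$ is a sharp threshold when $S\gg\log n$ and $K\gg\log^2n$. For negative exponential samples with pseudo-inverse preconditioning, we prove the weaker statement that $m\ge C(KS\log(en/K)+\log^2n)$ suffices.

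**Keywords:** Compressed sensing, Preconditioning, Generalized orthogonal matching pursuit, Uniform recovery, Ghost imaging

## 1 Introduction

Compressed sensing seeks a $K$-sparse vector $x\in\mathbb R^n$ from samples $y_0=\Psi x$, where $\Psi\in\mathbb R^{m\times n}$. Orthogonal matching pursuit (OMP) builds the support one index at a time, and gOMP [2] saves iterations by taking $S$ indices at once. Motivated by ghost imaging, Tong et al. [1] proposed Pre-gOMP, which runs gOMP on $(P\Psi,Py_0)$ with $P=\Psi^T(\Psi\Psi^T)^{-1}$. They tested it on matrices with negative exponential entries.

The algorithm in [1] requires $S\le m/K$, so that $K$ iterations select at most $m$ columns. The guarantees cover a much smaller range.

- For $S\ge2$, the coherence condition $\mu<1/(SK-S+1)$ of [1] forces $m\gtrsim S^2(K-1)^2$ when $n\ge 2m$, by the Welch bound. The Gaussian analysis of a related algorithm in [3] is also quadratic in $KS$.
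- Extending Zhang's analysis of OMP [4], Wang et al. [5] proved recovery under the restricted isometry property (RIP) $\delta_{\max\{9,S+1\}K}\le1/8$. This gives the best uniform sampling bound known to us, of order $KS\log(n/(KS))$.

The second bound cannot be improved through the RIP of order $KS$, since that property itself requires $m\gtrsim KS\log(n/(KS))$ [6, Chapter 10]. Exponential tails are a further obstacle. They make the RIP cost an extra logarithm [7], although $\ell_1$-minimization [8] and a modified thresholding algorithm [9] avoid this loss.

Remark 1 of [1] observes that its sufficient condition tightens as $S$ grows. We ask whether a larger $S$ really costs samples, or whether the whole range $S<m/K$ can be used. The contributions are as follows.

1. In the two models named in the abstract, every $S\le(1-\varepsilon)m/K$ gives uniform recovery once $C_\varepsilon(K\log n+S\log^2n)\le m\le n/2$ (Theorem 1).
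2. The constant one in the limit $S\approx m/K$ cannot be increased (Theorem 2).
3. Pre-gOMP on negative exponential matrices, as simulated in [1], needs only $O(K\log(en/K)+\log^2n)$ samples for bounded $S$ and $m\le n/2$ (Theorem 3).

The main idea is to control only those column sets that the algorithm can reach. There are far fewer of them than there are sets of size $KS$.

Section 2 states and proves the results. Section 3 compares them with earlier bounds, and Section 4 concludes.

## 2 Method

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean or operator norm, and $\mathbf 1$ for an all-ones vector. The vector $x_\Gamma$ agrees with $x$ on $\Gamma$ and is zero elsewhere. Let $\Phi$ have columns $\phi_1,\dots,\phi_n$, and let $\mathcal P_\Lambda^\perp$ project onto the orthogonal complement of the span of the columns indexed by $\Lambda$. Residuals and correlations are

$$r(x,\Lambda)=\mathcal P^\perp_\Lambda\Phi x,\qquad \xi(x,\Lambda)=\Phi^Tr(x,\Lambda).$$

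We use the fact that the unit sphere of $\mathbb R^d$ has a $t$-net of size at most $(3/t)^d$ for $t\le1$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.2 The algorithm and the sampling models

Let $\Phi$ be a positive multiple of $P\Psi$; the multiple does not affect the algorithm. Start from $\Lambda_0=\emptyset$. While $r_k=r(x,\Lambda_k)\neq0$, form $\Lambda_{k+1}$ by adding the $S$ indices outside $\Lambda_k$ with the largest $|\xi_j(x,\Lambda_k)|$. Ties are broken arbitrarily. We impose no iteration cap, and instead bound the number of iterations.

The algorithm *recovers* $x$ if its final set contains $\operatorname{supp}x$ and indexes independent columns. Least squares then returns $x$.

We consider two models.

- **(G)** $\Psi$ has independent standard Gaussian entries, $P=\Psi^T(\Psi\Psi^T)^{-1}$, and $\Phi=\sqrt{n/m}\,P\Psi$.
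- **(E)** $\Psi$ has independent entries with density $e^{-t}$ on $t>0$, $P=P_c:=I-\mathbf 1\mathbf 1^T/m$, and $\Phi=P_c\Psi/\sqrt m$.

In (E), the preconditioner subtracts the average pattern, as in correlation ghost imaging.

### 2.3 Sufficient and necessary conditions

Throughout, $2\le m\le n/2$ and $1\le K,S\le m$.

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. In model (G) or (E), suppose that*

$$KS\le(1-\varepsilon)m,\qquad m\ge C_\varepsilon(K\log n+S\log^2n).\tag{1}$$

*Then, with probability at least $1-e^{-c\sqrt m}$, the algorithm recovers every $K$-sparse signal within $K+C_\varepsilon K/S$ iterations. If $S\ge C_\varepsilon$, then $K$ iterations suffice.*

**Theorem 2.** *Let $\Psi$ have a density, and let $P$ be the pseudo-inverse or $P_c$. If $(K-1)S\ge m$, then almost surely there is a $K$-sparse signal for which the algorithm stops without selecting the whole support.*

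**Remark 1.** Suppose that $S/\log n\to\infty$, $K/\log^2n\to\infty$ and $KS/m\to\gamma$. In both models, the probability of recovering all $K$-sparse signals tends to one if $\gamma<1$. It is eventually zero if $\gamma>1$.

**Theorem 3.** *Let $\Psi$ be as in (E), and let $P$ be its pseudo-inverse. If $m\ge C(KS\log(en/K)+\log^2n)$, then with probability at least $1-e^{-c\sqrt m}$ the algorithm recovers every $K$-sparse signal within $CK$ iterations.*

### 2.4 Proof of Theorem 1

We first collect three known estimates.

**Lemma 1.** *In (a) and (b), $Q$ is a fixed orthogonal projection of rank $d$. In (b) and (c), $\Psi$ is as in (E).*

*(a) [10, Lemma 2.2] Let $v$ be uniform on the unit sphere of $\mathbb R^D$. Both $\Pr(\|Qv\|^2\le td/D)$ for $t<1$ and $\Pr(\|Qv\|^2\ge td/D)$ for $t>1$ are at most $(te^{1-t})^{d/2}$.*

*(b) [11, Theorem 1.1] A $d$-dimensional orthogonal projection of a vector with independent coordinates, each of density at most one, has density at most $C^d$. In particular, $\Pr(\|Q\Psi u\|\le t\sqrt d)\le(Ct)^d$ for every unit vector $u$. The same holds for $\Psi^T$.*

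*(c) [12, Theorem 3.6] If $n\le e^{\sqrt m}$, then with probability at least $1-e^{-c\sqrt m}$, for all $q\le n$ and all $q$-sparse $u$,*

$$\|(\Psi-\mathbf 1\mathbf 1^T)u\|\le C\big(\sqrt m+\sqrt q\log(2n/q)\big)\|u\|.$$

#### Progress of the algorithm

**Lemma 2.** *Let $\Gamma_1\supseteq\dots\supseteq\Gamma_p$ be nonempty subsets of $\operatorname{supp}x$. Put $\alpha_l=\|x_{\Gamma_l}\|_1$ and $\beta_l=\|x_{\Gamma_l}\|^2$. If $\sum_{i\le l}\alpha_i^{-2}\le\theta/\beta_l$ for every $l$, then $p\le4\theta|\Gamma_1|$.*

*Proof.* Enumerate $\Gamma_1$ so that each $\Gamma_l$ is an initial segment. Let $d_j$ be the modulus of the $j$th entry, and put $\tau_j=\sum_{i\le j}d_i^2$. With $\alpha_{p+1}=0$,

$$p=\sum_l(\alpha_l^2-\alpha_{l+1}^2)\sum_{i\le l}\alpha_i^{-2}\le\theta\sum_l\frac{\alpha_l^2-\alpha_{l+1}^2}{\beta_l}\le\theta\sum_{i,j}\frac{d_id_j}{\tau_{\max(i,j)}}.$$

Let $f=1/d_j$ on $(\tau_{j-1},\tau_j]$, and $f=0$ elsewhere. The last sum is at most $\iint f(t)f(t')/\max(t,t')\,dt\,dt'$. By Hardy's inequality [13], this is at most $4\int f^2=4|\Gamma_1|$. ∎

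For a run on a $K$-sparse signal $x$ with support $T$, write

$$\Gamma_k=T\setminus\Lambda_k,\quad \alpha_k=\|x_{\Gamma_k}\|_1,\quad\beta_k=\|x_{\Gamma_k}\|^2,\quad E_k=\|r_k\|^2 .$$

Given $0<a\le b$, put $\kappa=b/a$ and $N=K+\lfloor32\kappa K/S\rfloor$. We use the condition

**(C1)** $\|\Phi u\|^2\le b\|u\|^2$ for all $S$-sparse $u$.

The next lemma starts from the usual estimate for the decrease of the residual [4, 14].

**Lemma 3.** *Assume (C1). Suppose that $\Gamma_k\ne\emptyset$ and $E_k\ge a\beta_k$ for $k_0\le k<k_1$.*

*(i) If $\Gamma_{k_1}\neq\emptyset$, then $k_1-k_0\le32\kappa K/S+4\kappa\log(\beta_{k_0}/\beta_{k_1})$.*

*(ii) In all cases $k_1-k_0\le N$. If $S\ge1024\kappa^3$, then $k_1-k_0\le K$.*

*Proof.* Let $I=\Lambda_{k+1}\setminus\Lambda_k$ and $\xi=\Phi^Tr_k$. Put $D_k=E_k-E_{k+1}=\|r_k-r_{k+1}\|^2$. Since $r_{k+1}$ is orthogonal to the columns in $I$, (C1) gives $\|\xi_I\|^2\le bD_k$. Each unselected correlation has modulus at most $\|\xi_I\|/\sqrt S$. Hence

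$$E_k=\sum_{j\in\Gamma_k}x_j\xi_j\le\sqrt{bD_k}\,\big(\|x_I\|+\alpha_k/\sqrt S\big).$$

As $D_k\le E_k$, this also gives $\sqrt{\beta_k/\kappa}\le\|x_I\|+\alpha_k/\sqrt S$.

Call the iteration *type 1* if $\|x_I\|\ge\alpha_k/\sqrt S$. It then selects a support index, and

$$\beta_{k+1}\le\big(1-1/(4\kappa)\big)\beta_k.\tag{2}$$

Otherwise call it *type 2*. In that case

$$\frac{S}{4b\alpha_k^2}\le\frac{D_k}{E_k^2},\qquad \alpha_k^2\ge\frac{S\beta_k}{4\kappa}.\tag{3}$$

Fix a type 2 iteration $l$. We have $D_k/E_k^2\le1/E_{k+1}-1/E_k$ for $k<l$, and $D_l/E_l^2\le1/E_l$. Summing (3) over the type 2 iterations $k_0\le k\le l$ gives

$$\sum_k\alpha_k^{-2}\le\frac{8b}{SE_l}\le\frac{8\kappa}{S\beta_l}.\tag{4}$$

By Lemma 2, at most $32\kappa K/S$ iterations have type 2. Together with (2), this proves (i). At most $K$ iterations have type 1, which proves the first part of (ii).

Now let $S\ge1024\kappa^3$. Call an index *solitary* if it is the only support index selected in one of the type 1 iterations. Let $T_0$ be the rest of $T$. There are at most $|T\setminus T_0|+|T_0|/2$ type 1 iterations.

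At a type 2 iteration $k$, (2) and (3) bound the sum of the moduli of the solitary entries in $\Gamma_k$ by

$$\sqrt{\beta_k}\sum_{q\ge0}\big(1-1/(4\kappa)\big)^{q/2}\le8\kappa\sqrt{\beta_k}\le\alpha_k/2 .$$

So (4) holds for the nonempty sets $\Gamma_k\cap T_0$, with $32$ in place of $8$. By Lemma 2, there are at most $128\kappa|T_0|/S\le|T_0|/2$ type 2 iterations. The total is at most $|T|\le K$. ∎

#### Reduction to nearly greedy paths

We need a net that approximates every restriction of a signal, however small that restriction is.

**Lemma 4.** *There is a set $\mathcal N$ of at most $n^{34K}$ vectors, all $K$-sparse, with the following property. For every $K$-sparse $x'$, there is $\tilde x\in\mathcal N$ with the same support such that each nonempty $\Gamma\subseteq\operatorname{supp}x'$ admits $t>0$ with*

$$\|x'_\Gamma-t\tilde x_\Gamma\|\le n^{-30}\|x'_\Gamma\|.$$

*Proof.* Order the nonzero entries by decreasing modulus. Keep their positions and signs, set the largest modulus to one, and round each ratio of consecutive moduli up to a multiple of $n^{-32}$ in $(0,1]$. Including zero, this gives at most $\sum_{p\le K}(2n^{33})^p\le n^{34K}$ vectors.

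Choose $t$ to match the first entry of $\Gamma$ in this order. A product of at most $K$ ratios changes by at most $Kn^{-32}$. The relative error is therefore at most $K^{3/2}n^{-32}$. ∎

Put

$$\delta=n^{-20},\qquad s=\lceil33\kappa K+240\kappa S\log n\rceil.$$

The constants $a,b$ will depend only on $\varepsilon$. After they are fixed, we take $C_\varepsilon$ so large that $n$ exceeds any required constant and $s\log n\le\varepsilon m/20$.

A *path* $\pi$ of length $k\le N$ is a chain $\emptyset=\Lambda_0\subset\dots\subset\Lambda_k$ with $|\Lambda_l|=lS$. It is *nearly greedy for $\tilde x$* if, for every $l<k$,

$$|\xi_j(\tilde x,\Lambda_l)|<(1+\delta)|\xi_i(\tilde x,\Lambda_l)|\qquad(i\in\Lambda_{l+1}\setminus\Lambda_l,\ j\notin\Lambda_{l+1}).\tag{5}$$

Write $\tilde T=\operatorname{supp}\tilde x$, $U_l=\Lambda_l\cup\tilde T$ and $U=U_k$. By (1),

$$|U|\le(1-\varepsilon)m+s,\qquad N\le s\le\varepsilon m/20.\tag{6}$$

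We introduce two more conditions.

**(C2)** For every $r$ in the column space of $\Phi$, at least $S$ indices satisfy $|\langle\phi_j,r\rangle|\ge n^{-3}\|r\|$.

**(C3)** For every $\tilde x\in\mathcal N$, every nearly greedy path for $\tilde x$, and every $s$-sparse $u$ vanishing on $U$, we have $\|\mathcal P_U^\perp\Phi u\|^2\ge a\|u\|^2$.

**Lemma 5.** *Under (C1)–(C3), the algorithm selects the support of every $K$-sparse $x$ within $N$ iterations. If $S\ge1024\kappa^3$, it does so within $K$ iterations.*

*Proof.* We show by induction that $E_k\ge a\beta_k$ whenever $\Gamma_k\ne\emptyset$. The algorithm then cannot stop early, and Lemma 3(ii) finishes the proof.

Assume the claim at all times before $k$. Lemma 3(ii) gives $k\le N$. Let $k_0\le k$ be the first time with $\beta_{k_0}\le n^{60}\beta_k$. By Lemma 3(i),

$$K+(k-k_0)S\le s.\tag{7}$$

Let $\tilde x\in\mathcal N$ approximate $x_{T\setminus\Gamma_k}$ as in Lemma 4. We claim that the first $k_0$ iterations are nearly greedy for $\tilde x$.

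Fix $l<k_0$. Then $\|x_{\Gamma_k}\|<n^{-30}\sqrt{\beta_l}$, so some $t>0$ satisfies

$$\|x_{\Gamma_l}-t\tilde x_{\Gamma_l\setminus\Gamma_k}\|\le2n^{-30}\sqrt{\beta_l}\le2n^{-30}\|r_l\|/\sqrt a.$$

All columns have norm at most $\sqrt b$, so for large $n$,

$$\|\xi(x,\Lambda_l)-t\xi(\tilde x,\Lambda_l)\|_\infty\le n^{-28}\|r_l\|.$$

By (C2), every correlation selected in the actual run has modulus at least $n^{-3}\|r_l\|$. Thus (5) holds, since $4n^{-25}<\delta$. This proves the claim.

Write $r_k=\Phi v$, where $v$ is supported on $\Gamma_k\cup\Lambda_k$ and $v_{\Gamma_k}=x_{\Gamma_k}$. Put $U=\Lambda_{k_0}\cup\tilde T$ and $u=v_{U^c}$. The vector $u$ is $s$-sparse by (7), and it agrees with $x$ on $\Gamma_k$. Now (C3) gives

$$E_k\ge\|\mathcal P_U^\perp\Phi u\|^2\ge a\|u\|^2\ge a\beta_k.\qquad∎$$

#### The probabilistic estimate

**Lemma 6.** *In each model there are $a\le b$, depending only on $\varepsilon$, and an event $\mathcal S$ of probability at least $1-e^{-c\sqrt m}$ on which (C1) and (C2) hold, with the following property. For each $\tilde x\in\mathcal N$ and each $s$-sparse unit vector $u$,*

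$$\sum_{\pi:\ u_U=0}\Pr\big(\mathcal S,\ \pi\text{ nearly greedy for }\tilde x,\ \|\mathcal P_U^\perp\Phi u\|^2<4a\big)\le n^{2s}e^{-m}.\tag{8}$$

The *schedule* of a path records its length and the iteration, if any, at which each index of $\tilde T$ enters. There are at most $(N+1)^{K+1}\le n^s$ schedules. In both models we show that few paths with a given schedule are nearly greedy, in expectation. The use of small perturbations to limit near-ties is in the spirit of smoothed analysis [15].

***Proof in model (E).*** By Lemma 1(c) and (1), (C1) holds with an absolute constant $b$, outside an event of probability $e^{-c\sqrt m}$.

Suppose that (C1) holds and (C2) fails. Then some point $r$ of an $n^{-3}$-net of the unit sphere of $\mathbf 1^\perp$ has $|(\Psi^Tr)_j|\le Cn^{-5/2}$ for $n-S\ge1.9m$ indices. By Lemma 1(b), this has probability at most

$$n^S(3n^3)^m(Cn^{-5/2})^{1.9m}\le e^{-m}.$$

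Let $\mathcal S$ be the event that (C1) and (C2) hold and the entries of $\Psi$ sum to at most $n^3$. The last requirement fails with probability at most $2^{mn}e^{-n^3/2}$.

Let $J=\operatorname{supp}u$, and fix a schedule. For a path $\pi$ with $U\cap J=\emptyset$, define two events.

- $\mathcal A_\pi$: the inequalities (5) hold for $i,j\notin\tilde T\cup J$, and the entries in the columns outside $J$ sum to at most $n^3$.
- $\mathcal A_\pi^0$: the same inequalities hold with $\delta=0$.

The events $\mathcal A_\pi^0$ are pairwise disjoint. Indeed, at the first iteration where two paths with the same schedule differ, their strict inequalities contradict each other.

For each $l<k$, multiply the columns of $\Psi$ in $\Lambda_{l+1}\setminus(\Lambda_l\cup\tilde T)$ by $(1+\delta)^{k-l}$. This changes neither $\Phi\tilde x$ nor any column span, so it changes no residual. At each iteration, the selected columns outside $\tilde T$ gain a factor of at least $1+\delta$ over their competitors. The map therefore sends $\mathcal A_\pi$ into $\mathcal A^0_\pi$.

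This map is linear with Jacobian at least one. On $\mathcal A_\pi$ it lowers the density by a factor of at most $e^{2N\delta n^3}\le2$. Consequently

$$\sum_\pi\Pr(\mathcal A_\pi)\le2\sum_\pi\Pr(\mathcal A_\pi^0)\le2.$$

The event $\mathcal A_\pi$ does not involve the columns in $J$. Given the other columns, $\mathcal P_U^\perp\Phi u=Q\Psi u/\sqrt m$ for a fixed projection $Q$ of rank at least $m-1-|U|\ge\varepsilon m/2$. By Lemma 1(b), its squared norm is below $4a$ with probability at most $(C\sqrt{a/\varepsilon})^{\varepsilon m/2}\le e^{-m}$, provided $a$ is small in terms of $\varepsilon$. Summing over schedules proves (8). ∎

***Proof in model (G).*** Here $P$ depends on every column, so the preceding independence is lost. We replace it by a rotation that preserves the run.

The row space $W$ of $\Psi$ is a uniformly random $m$-dimensional subspace, and $\Pi=P\Psi$ projects onto it. Let $\Pi_\Lambda$ project onto $\{w\in W:w_\Lambda=0\}$. Then

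$$\mathcal P_\Lambda^\perp\Phi=\sqrt{n/m}\,\Pi_\Lambda.$$

Up to a fixed positive factor, the correlation vectors along a path are $\xi^l=\Pi_{\Lambda_l}\tilde x$.

*Step 1: the event $\mathcal S$.* Lemma 1(a) with $t=8$, applied to a $1/2$-net of each $S$-dimensional coordinate sphere, gives (C1) with $b=32$ outside probability $e^{-m}$. We also require

$$\|w_{V^c}\|\ge\sigma\|w\|\quad\text{for all }w\in W\text{ and }|V|\le(1-\varepsilon/2)m.\tag{9}$$

It suffices to check sets of size $\lfloor(1-\varepsilon/2)n/2\rfloor$. Their complements have size $d\ge n/2+\varepsilon n/4$. Write $W$ as a random rotation of $\mathbb R^m$, and apply Lemma 1(a) to a $\sigma$-net. Then (9) fails with probability at most

$$2^n(3/\sigma)^m(5\sigma)^d\le30^n\sigma^{\varepsilon n/4}\le e^{-n}$$

for a small $\sigma=\sigma(\varepsilon)$. Let $\mathcal S$ be the event that (C1) and (9) hold. Taking $V$ to be the $S$ largest coordinates of $r\in W$ shows that (9) implies (C2).

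*Step 2: regularity.* Let $F_l$ be the span of the restrictions of $\xi^0,\dots,\xi^{l-1}$ to $U_l^c$. For a path of length $k$, let $\mathcal A_\pi$ be the event that it is nearly greedy and that

$$\operatorname{dist}(v,F_l)\ge\sigma\|v\|/2\quad\text{for all } l\le k\text{ and all $s$-sparse $v$ vanishing on }U_l,\tag{10}$$

$$\operatorname{dist}(\xi^l_{U_l^c},F_l)\ge\|\xi^l\|/n>0\quad\text{for all }l<k.\tag{11}$$

This event depends only on $\xi^0,\dots,\xi^{k-1}$. We check that on $\mathcal S$ it holds for every nearly greedy path.

For (10), write $f\in F_l$ as $w_{U_l^c}$ with $w\in W$. By (6), we may apply (9) with $V=U_l\cup\operatorname{supp}v$. This gives

$$\|v-f\|\ge\sigma\|w\|\ge\sigma\|f\|\ge\sigma(\|v\|-\|v-f\|),$$

and (10) follows.

For (11), note that (5) gives $\xi^l\neq0$, so the case $l=0$ follows from (9). Let $l\ge1$. Since the projections are nested, the vectors $\xi^0-\xi^1,\dots,\xi^{l-1}-\xi^l,\xi^l$ are mutually orthogonal. Hence

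$$\operatorname{dist}\big(\xi^l,\operatorname{span}(\xi^0,\dots,\xi^{l-1})\big)=\|\xi^l\|\,\frac{\|\xi^{l-1}-\xi^l\|}{\|\xi^{l-1}\|}\ge\frac{\|\xi^l\|}{2\sqrt n}.$$

The inequality holds because $\xi^l$ vanishes on the newly selected indices. By (5), $\xi^{l-1}$ has modulus at least $\|\xi^{l-1}\|_\infty/2$ at one of them. By (9), restriction to $U_l^c$ retains at least a fraction $\sigma$ of this distance, which proves (11) for large $n$.

*Step 3: a rotation that preserves the run.* Fix a path of length $k$. Let $H$ be the space of vectors that vanish on $U$ and are orthogonal to $F_k$. Given $W$, let $O$ be uniform among the orthogonal maps fixing $H^\perp$ pointwise. We claim that

$$OW\overset{d}{=}W,\qquad \xi^l(OW)=\xi^l(W)\ \ (l<k),\qquad\xi^k(OW)=O\xi^k(W).\tag{12}$$

Similar conditioning on past iterates is used in the analysis of message passing [16].

Let $\mathcal G$ be the group of orthogonal maps fixing each coordinate vector $e_i$, $i\in U$. Every $g\in\mathcal G$ fixes $\tilde x$ and satisfies $\xi^l(gW)=g\xi^l(W)$ for $l\le k$. The map $O$ is uniform on the stabilizer of $(\xi^0,\dots,\xi^{k-1})$ in $\mathcal G$. This proves the last two identities.

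For the first, let $g$ be uniform on $\mathcal G$ and independent of $(W,O)$, so that $gW\overset d=W$. The stabilizer for $gW$ is the conjugate by $g$ of the stabilizer for $W$. Resampling $gW$ therefore yields $gOW$. Since $gO$ is uniform given $W$, we have $gOW\overset d=W$. This proves (12).

*Step 4: counting paths.* Let $k<N$, and consider the one-step extensions $\pi'$ of $\pi$ that add a prescribed subset of $\tilde T$. We claim that

$$\sum_{\pi'}\Pr(\mathcal A_{\pi'})\le2\Pr(\mathcal A_\pi).\tag{13}$$

Each extension adds the same number $p\le S$ of indices from $U^c$. The case $p=0$ is trivial, so let $p\ge1$.

Each event $\mathcal A_{\pi'}$ implies $\mathcal A_\pi$ and (11) at $l=k$. Both are unchanged when $W$ is replaced by $OW$. Fix $W$ satisfying them, and normalize $\|\xi^k\|=1$. After the rotation, the restriction of $\xi^k$ to $U^c$ is

$$\zeta=f+\rho v,$$

where $f\in F_k$ is fixed, $\rho\ge1/n$, and $v$ is uniform on the unit sphere of $H$.

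Let $\lambda$ be the $p$th largest modulus of $\zeta$ on $U^c$. Let $Z$ consist of the indices in $U^c$ whose modulus is within $\delta$ of $\lambda$. By (5), an admissible extension includes every index of modulus above $\lambda+\delta$, and none of modulus below $\lambda-\delta$. So the number $\nu$ of admissible extensions satisfies

$$\nu\le n^{\min(|Z|-1,\,S)}.$$

Let $J\subseteq U^c$ have size $q$, where $2\le q\le S+1\le s$. By (6), $\dim H\ge q+2$, so any $q$ orthonormal coordinates of $v$ have joint density at most $n^{q/2}$. By (10), the restriction map $H\to\mathbb R^J$ has all $q$ singular values at least $\sigma/2$. Thus $\zeta_J$ has density at most $(2\sqrt n/(\sigma\rho))^q\le n^{2q}$.

The points of $[-1,1]^q$ whose coordinate moduli differ by at most $2\delta$ have volume at most $2(8\delta)^{q-1}$. A union bound over $J$ gives

$$\Pr\nolimits_O(|Z|\ge q)\le2n^{3q}(8\delta)^{q-1}\le n^{-2(q-1)}.$$

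Therefore $\mathbb E_O\nu\le1+\sum_{q=2}^{S+1}n^{-(q-1)}\le2$, which proves (13). Iterating (13) and summing over schedules gives

$$\sum_\pi\Pr(\mathcal A_\pi)\le n^s2^N\le n^{2s}.\tag{14}$$

*Step 5: one path.* Let $u$ vanish on $U$, and fix $W$ for which $\mathcal A_\pi$ holds. By (6),

$$\dim(W\cap H)\ge m-|U|-N\ge\varepsilon m/2.$$

Let $Q$ project onto a subspace of $W\cap H$ of dimension $\lceil\varepsilon m/2\rceil$. Replacing $W$ by $OW$ preserves $\mathcal A_\pi$ and replaces $\|\Pi_Uu\|$ by

$$\|\Pi_UO^Tu\|\ge\|QO^Tu\|\ge(\sigma/2)\|Qv\|,$$

where $v$ is uniform on the unit sphere of $H$. The last inequality uses (10). By (12) and Lemma 1(a),

$$\Pr\big(\mathcal A_\pi,\ \|\Pi_Uu\|^2<4am/n\big)\le\Big(\frac{32ea}{\sigma^2\varepsilon}\Big)^{\varepsilon m/4}\Pr(\mathcal A_\pi)\le e^{-m}\Pr(\mathcal A_\pi),$$

provided $a$ is small in terms of $\varepsilon$. Together with Step 2 and (14), this proves (8). ∎

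#### Completion of the proof

Choose an $n^{-2}$-net of the unit sphere on each support of size at most $s$. These nets have at most $n^{4s}$ points in total. On $\mathcal S$ we have $\|\Phi\|\le\sqrt{bn}\le n$. So the lower bound $4a$ at the net points implies the lower bound $a$ in (C3).

By Lemmas 4 and 6, the probability that $\mathcal S$ holds and (C3) fails is at most

$$n^{34K+6s}e^{-m}\le n^{8s}e^{-m}\le e^{-m/2}.$$

Lemma 5 now shows that the support is selected within the stated number of iterations. The final set has at most $NS\le m-1$ indices, and almost surely every such set indexes independent columns. ∎

### 2.5 Proof of Theorem 2

Let $d\in\{m,m-1\}$ be the rank of $\Phi$. Almost surely, the following hold.

1. Any $d$ columns of $\Phi$ are independent.
2. For $|\Lambda|<d$ and $t\notin\Lambda$, the numbers $|\xi_j(e_t,\Lambda)|$, $j\notin\Lambda$, are distinct.

By absolute continuity, it suffices to check these for Gaussian $\Psi$, where the first is standard. For the pseudo-inverse, $\Pi_\Lambda e_t=\omega e_t+\sqrt{\omega(1-\omega)}\,v$, where $\omega\in(0,1)$ and $v$ is an independent uniform unit vector on the remaining coordinates. For $P_c$, condition on the columns in $\Lambda\cup\{t\}$; the other correlations are then independent and have densities. In both cases ties have probability zero.

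Put $k_*=\lceil d/S\rceil\le K-1$. For $k\le k_*$, we construct a $k$-sparse signal for which, in each of the first $k$ iterations, the correlations outside the current set have distinct moduli. Start with the zero signal at $k=0$.

Given the signal for $k<k_*$, choose $t\notin\Lambda_k$ and add $\eta e_t$. For small $\eta$, the first $k$ selections are unchanged and still have no ties. By property 2, the next iteration has no ties for all but finitely many $\eta$. This completes the construction.

We have $d\le k_*S<m+S\le n$. So the columns in $\Lambda_{k_*}$ span the column space, and some index $t$ lies outside $\Lambda_{k_*}$. Add a small multiple of $e_t$ so that the $t$th entry is nonzero and the selections are unchanged. The resulting signal is $K$-sparse. Its residual vanishes after $k_*$ iterations, and $t$ is never selected. ∎

### 2.6 Proof of Theorem 3

Put $Y=\Psi-\mathbf 1\mathbf 1^T$ and $\Phi=\Pi=P\Psi$. By Lemma 1(c), outside probability $e^{-c\sqrt m}$ we have $\|Y\|\le C\sqrt n$, and every column of $\Psi$ has norm at most $C\sqrt m$.

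Let $Q$ project onto $\mathbf 1^\perp\subset\mathbb R^n$, so that $Q\Psi^T=QY^T$ has norm at most $C\sqrt n$. Apply Lemma 1(b) to a $t$-net of the unit sphere of $\mathbb R^m$, with $t$ a small constant. Outside probability $(3/t)^m(Ct)^{n-1}\le e^{-m}$, we obtain $\|\Psi^Tz\|\ge c\sqrt n\|z\|$ for all $z$. Hence, for $S$-sparse $u$,

$$\|\Pi u\|^2=(\Psi u)^T(\Psi\Psi^T)^{-1}\Psi u\le CS\,\frac mn\,\|u\|^2.\tag{15}$$

Similarly, $P_c\Psi=P_cY$ has norm at most $C\sqrt n$. Apply Lemma 1(b) to nets of radius $c\sqrt{m/n}$ on the $q$-dimensional coordinate spheres. For $q\le m$ these nets have at most $\exp(Cq\log(en/q))$ points in total. If $q\log(en/q)\le cm$, then outside probability $e^{-m/2}$ we have $\|P_c\Psi u\|\ge c\sqrt m\|u\|$ for all $q$-sparse $u$. Since $\Psi u=\Psi\Pi u$,

$$\|\Pi u\|^2\ge c\,\frac mn\,\|u\|^2.\tag{16}$$

The bounds (15) and (16) give $\kappa\le CS$, and hence $N\le CK$. The hypothesis on $m$ permits $q=K+NS$. Then $E_k\ge a\beta_k$ for all $k\le N$, so the algorithm cannot stop early. If $\Gamma_N$ were nonempty, $N+1$ consecutive iterations would contradict Lemma 3(ii). Finally, (16) shows that the selected columns are independent. ∎

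## 3 Results and discussion

The table compares sufficient numbers of samples for recovering all $K$-sparse signals by Pre-gOMP in model (G). We take $K=\lfloor\sqrt n\rfloor$ and $S=\lfloor\log^2n\rfloor$.

| Analysis | Number of samples |
|---|---|
| Coherence [1, 3] | No guarantee for any $m\le n/2$ |
| RIP [5] | $O(KS\log n)$ |
| Theorem 1 | $(1+o(1))KS$ |

By Theorem 2, the last entry is optimal, including its constant. At that sample size no matrix satisfies the RIP hypothesis of [5].

More generally, let $K\ge\log^2n$. Then $S$ can grow to the order of $\log n$ while $m$ remains $O(K\log n)$. For $K\le n^{0.99}$, this is the order that any decoder needs for stable recovery [6, Chapter 10].

The results have three main limitations.

- We have not shown that the terms $K\log n$ and $S\log^2n$ in (1) are necessary for exact recovery by this algorithm.
- For exponential entries with the pseudo-inverse, we prove only the product bound of Theorem 3. The additive bound remains open there, because that model has neither independent preconditioned columns nor rotation invariance.
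- The constants are not optimized, and we report no numerical experiments.

## 4 Conclusion

We studied noiseless samples with $m\le n/2$, either Gaussian with pseudo-inverse preconditioning or negative exponential with mean subtraction. In both models, gOMP recovers all $K$-sparse signals with high probability from $O(KS+K\log n+S\log^2n)$ samples. When the first term dominates, the threshold is $m\sim KS$. In that regime the restriction $S\le m/K$, which only keeps the least squares step from being underdetermined, is also the asymptotically exact limit of uniform recovery.
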